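# Missing Corner Points and the Global Convergence of Deflationary Blind Source Separation for 4-QAM Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Erdogan's deflationary infinity norm algorithm separates $p$ QAM sources from any generic start, provided that the data window contains, up to sign, all $4^p$ corner points. We ask how many corners may be absent, for noiseless, exactly whitened 4-QAM mixtures and large $p$. We construct a window that lacks at most $\exp(43\sqrt p\log p)$ corners and still identifies the sources, but on which the algorithm never separates from a certain open set of starts. The failure persists if each step is shortened by any relative amount up to $1/p$. Conversely, if these amounts are independent and uniformly random, the algorithm converges almost surely from every generic start, on every window that lacks at most $\exp(c\sqrt{p\log p})$ corners. The worst-case tolerance of the randomized algorithm is therefore $\exp(p^{1/2+o(1)})$ corners, and that of the original algorithm is no larger.**

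***Index Terms*—Blind source separation (BSS), bounded component analysis, deflation, global convergence, subgradient.**

## I. Introduction

Bounded sources can be recovered from their mixtures by observing only the extreme values of the separator output. Pham [2] developed this idea through order statistics. Erdogan [3] proposed minimizing the infinity norm of the output, and Vrins *et al.* [4] showed that the ideal output range has no spurious local optima.

In [1], Erdogan went from the criterion to an algorithm. He combined deflation with a subgradient iteration that takes half of Polyak's step [5], and proved convergence to a perfect separator whenever the initial overall mapping has a single peak. The proof assumes that, for every separator, the output peak within the data window equals the ensemble peak. For QAM sources, this means that every corner of the source cube occurs in the window, up to sign.

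Later work has addressed two related questions. The stationary points of other bounded component criteria were classified in [6] and [7], again in the ideal setting. Tatli and Erdogan [8] replaced the corner assumption by a much weaker "sufficiently scattered" condition, but their conclusion is identifiability of the global optimum. We know of no result on how far the corner assumption can be relaxed in the convergence theorem of [1].

The usual finite sample argument shows that the empirical cost inherits the benign geometry of the ideal one, as in the analysis of $\ell_1$ dictionary learning in [9]. Here a single missing pair of opposite corners already creates a spurious local minimum (Section V). This does not settle the question, because subgradient iterations can leave local minima, as Josz and Lai showed for constant steps [10].

In this paper, we prove two results for noiseless 4-QAM sources and large $p$.

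- Deleting at most $\exp(43\sqrt p\log p)$ of the $4^p$ corners can trap the algorithm of [1] permanently, from an open set of starts. The window is sufficiently scattered and can be made exactly white. The trap survives any shortening of the steps by a relative amount up to $1/p$.
- If the steps are shortened at random within that range, no deletion of $\exp(c\sqrt{p\log p})$ corners can prevent almost sure convergence from a generic start.

The square root has an informal explanation. Suppose that about $b$ sources share the output equally. Their differences grow at a relative rate of about $b/p$ per iteration. If the window forces one wrong subgradient sign per iteration among these sources, it can correct all of them in time when $b\lesssim\sqrt p$. However, one such sign costs as much as $p/b$ wrong signs on the weak sources, so all cheaper corners within that Hamming distance must be absent.

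Both results concern worst-case windows. We do not claim that a typical start is trapped, and the positive result uses the randomization of the step.

Section II describes the setup. Section III constructs the trap, and Section IV gives the convergence analysis. Section V contains two further examples, and Section VI concludes.

## II. Blind Source Separation With an Incomplete Window

We use the setup of [1], specialized as follows.

- There are $p$ sources with values $\pm M\pm jM$, and $d=2p$.
- The whitened mixtures are $\mathbf x(t)=\mathbf C\mathbf s(t)$, where $\mathbf C$ is unitary and $0\le t<\Omega$.
- A separator $\boldsymbol\Theta$ gives the overall mapping $\mathbf G=\boldsymbol\Theta^T\mathbf C$. We represent it by $g=(\operatorname{Re}\mathbf G,\operatorname{Im}\mathbf G)\in\mathbb R^d$.
- The window is represented by the set $\mathcal W\subseteq\{\pm1\}^d$ of all vectors $\pm(\operatorname{Re}\mathbf s(t),-\operatorname{Im}\mathbf s(t))/M$. A corner outside $\mathcal W$ is *missing*.

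Logarithms are natural, and $\|\cdot\|$ is the 2-norm. The peak of the real output, divided by $M$, is
$$f(g)=\max_{\xi\in\mathcal W}\langle \xi,g\rangle .$$
The assumption of [1] is $f(g)=\|g\|_1$ for all $g$, which holds exactly when no corner is missing.

An iteration of the first deflation phase selects a maximizer $\xi$, with ties broken arbitrarily, and sets
$$g^+=g-\mu\xi,\qquad \mu=\lambda\,\frac{f(g)-\|g\|}{2d}. \tag{1}$$
For $\lambda=1$, this is the update (19), (20) of [1]. We omit the normalization, since (1) is positively homogeneous. In the *$\eta$-randomized algorithm*, $\lambda$ is drawn uniformly from $[1-\eta,1]$ at each iteration, independently of the past and of $\xi$.

The phase *converges* if $g/\|g\|$ tends to a signed standard basis vector, i.e., to a perfect separator. A vector is *generic* if its entries have distinct magnitudes. As in [1], the signal to distortion ratio is
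$$\mathrm{SDR}=\frac{\|\mathbf G\|_\infty^2}{\|\mathbf G\|^2-\|\mathbf G\|_\infty^2}.$$

We call $\mathcal W$ *$m$-rich* if, for every corner and every set $A$ of $p$ coordinates, changing at most $m$ signs in $A$ produces an element of $\mathcal W$. Clearly,
$$\text{fewer than }\tbinom pm\text{ missing corners}\ \Longrightarrow\ \mathcal W\text{ is }m\text{-rich}. \tag{2}$$

For $g\ne0$ and the selected corner $\xi$, define
$$P=\|g\|_\infty,\quad S=\|g\|_1-P,\quad Q=\|g\|^2-P^2,\quad F=\{k:\xi_kg_k<0\}.$$
We call the entries in $F$ *flipped*. Their magnitudes increase by $\mu$, whereas every other magnitude $a$ becomes $|a-\mu|$.

*Lemma 1:* If $\mathcal W$ is $m$-rich, $m\le d/100$, and $0.9\le\lambda\le1$, then
$$\sum_{k\in F}|g_k|\le\frac{2mS}{d},\qquad 0.46S\le f(g)-\|g\|\le S,\qquad \frac S{5d}\le\mu\le\frac S{2d}. \tag{3}$$

*Proof:* Each of the $p$ smallest magnitudes is at most $S/p$. Hence some corner in $\mathcal W$ disagrees with the signs of $g$ on entries of total magnitude at most $mS/p$. The maximizer minimizes this total, which proves the first bound. The others follow from $f(g)=P+S-2\sum_F|g_k|$ and
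$$P\le\|g\|\le\sqrt{P^2+PS}\le P+S/2.\qquad\blacksquare$$

In particular, $f\ge1$ on the unit sphere, with equality only at perfect separators. This is the sufficiently scattered condition of [8] for the cube.

## III. A Window That Traps the Deflationary Algorithm

*Theorem 1:* For every sufficiently large $p$, there are a window $\mathcal W$ and a nonempty open cone $\mathcal U\subset\mathbb R^d$ with the following properties.

1. At most $\exp(43\sqrt p\log p)$ corners are missing.
2. The global minimizers of $f$ on the unit sphere are exactly the perfect separators. With suitable repetitions of the samples, the window is exactly white.
3. For every start in $\mathcal U$, every tie-breaking rule, and every sequence of factors $\lambda\in[1-1/p,1]$, all iterates of (1) satisfy $\mathrm{SDR}\le17/\sqrt p$.

Throughout this section, asymptotic notation refers to $p\to\infty$. It is uniform over the vectors and factors considered.

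### A. The Window

Set
$$b=\lfloor\sqrt d/12\rfloor,\qquad n=d-b,\qquad \beta=b/d,\qquad r=\lceil d/b\rceil .$$
Thus $r\beta=1+o(1)$ and $r=(12+o(1))\sqrt d$. Call the first $b$ coordinates the *head* and the other $n$ the *tail*. A corner has *type* $(i,j)$ if it has $i$ minus signs in the head and $j$ in the tail.

We delete the corners of types
$$(0,j)\ \text{ with } j<5r,\qquad\qquad (1,j)\ \text{ with } j<r, \tag{4}$$
together with their negatives. The number deleted is at most
$$2\left(\frac{ed}{5r}\right)^{5r}=\exp\big((30\sqrt2+o(1))\sqrt p\log p\big),$$
which proves property 1. By (2), the window is $\lceil100\sqrt p\rceil$-rich, so Lemma 1 identifies its global minimizers.

For whiteness, give $\xi\in\mathcal W$ the weight $1+\sum_{k<l}c_{kl}\xi_k\xi_l$. The weighted means vanish by symmetry. Requiring all weighted cross-correlations to vanish gives a rational linear system for the $c_{kl}$. After division by $2^d$, its matrix differs from the identity, and its right side from zero, by entries of size at most $2^{-d+o(d)}$. The solution therefore gives positive rational weights, which repetitions can realize. This proves property 2.

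### B. Raising the Smallest Entries

The *spread* of a list is its maximum minus its minimum. The window will control the spreads of the head and the tail through the following balancing process.

*Lemma 2:* A list $(z_k)$ of at least $3h$ numbers has spread at most $w$. In each round, its $h$ smallest entries are raised by a common amount in $(0,D]$, where $D\le w$ and ties are broken arbitrarily. Then the spread never exceeds $w$. Once the mean has increased by more than $3w$, the spread is at most $D$.

*Proof:* A difference $z_k-z_l$ increases only in a round that raises $k$ without $l$, and after such a round it is at most $D$. This proves the first claim. It also gives the following fact:

> If $z_k-z_l>D$ at some time, then no earlier round raised $k$ without $l$, and the difference exceeded $D$ at all earlier times.

Suppose that the mean has increased by more than $3w$, but the largest entry $k$ and the smallest entry $l$ satisfy $z_k-z_l>D$. Entry $k$ has then gained more than $2w$.

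Consider the time just before the last round that raised $k$, and let $U$ be the gain of $l$ up to that time. By the fact above, the total gain of $k$ is at most $U+D$.

At least $2h$ entries $j$ are not raised in this round, and they satisfy $z_j\ge z_k>z_l+D$. So far, they have been raised only together with $l$. Their gains therefore sum to at most $hU$, and one of them has gained at most $U/2$. For that entry,
$$D<z_j-z_l\le w-U/2 .$$
Hence $U+D<2w$, a contradiction. ∎

### C. Two Consecutive Iterations

For $g\in\mathbb R^d$, introduce the following quantities.

- $u$ and $y$ are the sums of the head and the tail, respectively, each divided by $d$.
- $v_H$ is the smallest head entry, and $v_T$ is the sum of the $r$ smallest tail entries.
- $\xi$ is the corner with minus signs on those $r+1$ entries.
- $\xi'$ equals $+1$ on the head and $-\xi$ on the tail.

If the algorithm selected $\xi$ and then $\xi'$, with $\lambda=1$, its steps $\bar\mu,\bar\mu'$ would satisfy
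$$2\bar\mu=u+y-\frac{2v_H+2v_T+\|g\|}{d}, \tag{5}$$
$$2\bar\mu'=u-y+\frac{n-b+2}{d}\,\bar\mu+\frac{2v_T-\|g-\bar\mu\xi\|}{d}. \tag{6}$$
We take (5) and (6) as definitions and put $\delta=\bar\mu-\bar\mu'$. These functions of $g$ are continuous and positively homogeneous. They are unchanged by permutations within the head or within the tail.

Call $g$ *admissible* if
$$0<y<u,\qquad 0.4\,\beta u<\delta<0.5\,\beta u, \tag{7}$$
and the head and tail spreads are less than $3u$ and $3\beta u$, respectively.

*Lemma 3:* From an admissible $g$, the algorithm selects $\xi$ and then $\xi'$, for some ordering of equal entries. Its steps satisfy
$$\mu,\mu'=\big(\tfrac23+o(1)\big)u,\qquad \mu-\mu'=\delta+o(\beta u). \tag{8}$$
Apart from a common shift within each group, these two iterations raise the smallest head entry by $2\mu$ and the $r$ smallest tail entries by $2(\mu-\mu')$. They multiply $u$ by $1-(\frac43+o(1))\beta$, and they preserve (7).

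*Proof:* The spread bounds imply that all head entries are $(1+o(1))ru$ and all tail entries are $y+O(\beta u)$. Thus $v_H,v_T=O(\sqrt d\,u)$, and both norms in (5), (6) are $O(d^{3/4}u)$. It follows that
$$\bar\mu=\frac{u+y}{2}+o(u),\qquad \delta=\frac{3y-u}{4}+o(u). \tag{9}$$
Since $\delta=o(u)$, we obtain $y=(\frac13+o(1))u$ and $\bar\mu,\bar\mu'=(\frac23+o(1))u$.

We next identify the selected corners. All entries of $g$ are positive, so the algorithm minimizes the sum of the entries that receive a minus sign. For type $(i,j)$, this sum is $(1+o(1))(ir+j/3)u$. Type $(1,r)$ is present and gives $(\frac43+o(1))ru$. By (4), every present type with $i\ne1$ gives at least $(\frac53-o(1))ru$, and every present type with $i=1$ has $j\ge r$. The selected corner is therefore $\xi$.

After this step, the head and the flipped tail entries are positive, while the other tail entries are $(-\frac13+o(1))u$. The sign vector is $\xi'$. It has type $(0,n-r)$ and its negative has type $(b,r)$, so it is present and is selected next.

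The factors $\lambda$ change each step by $O(u/d)=o(\beta u)$, which proves (8). Over the two iterations, a head entry changes by $-\mu\xi_k-\mu'$ and a tail entry by $-(\mu-\mu')\xi_k$. This gives the stated raises. Writing $\Delta$ for the change over the two iterations, we also get
$$\Delta u=-\big(\tfrac43+o(1)\big)\beta u,\qquad \Delta y=-\delta+o(\beta u). \tag{10}$$

It remains to track $\delta$. The error in (9) is too large for this purpose, so we take differences in (5) and (6). Each head entry moves by $O(u)$ and each tail entry by $O(\beta u)$. The same bounds hold after sorting within the two groups. Hence $\Delta v_H,\Delta v_T=O(u)$, and the sorted vector moves by $O(\sqrt b\,u)$ in norm. As $\sqrt b/d=o(\beta)$, (5) gives
$$2\Delta\bar\mu=\Delta u+\Delta y+o(\beta u).$$
For sorted vectors, $\xi$ is a fixed corner. Therefore
$$\big|\Delta\|g-\bar\mu\xi\|\big|\le O(\sqrt b\,u)+\sqrt d\,|\Delta\bar\mu|=O(\sqrt b\,u),$$
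and (6) gives
$$2\Delta\bar\mu'=\Delta u-\Delta y+\Delta\bar\mu+o(\beta u).$$
Thus $\Delta\delta=(3\Delta y-\Delta u)/4+o(\beta u)$. By (10), the new value of $\delta$ is
$$\frac\delta4+\frac{\beta u}{3}+o(\beta u)\in(0.43\,\beta u,\ 0.46\,\beta u).$$
Since $u$ and $y$ change by $o(u)$, (7) holds again. ∎

### D. The Trapping Region

We now prove property 3. Let $\mathcal U$ consist of the admissible vectors whose head and tail spreads are less than $2u$ and $2\beta u$. This is an open cone.

To see that it is nonempty, take $g$ constant on each group, with $u=1$, and vary $y$ from $1/4$ to $1/2$. The derivation of (9) did not use the condition on $\delta$. By (9) and continuity, $\delta=0.45\beta$ for some such $y$.

Start in $\mathcal U$ with $u=u_0$, and consider $10b$ pairs of iterations. Put $w=2u_0$ for the head and $w=2\beta u_0$ for the tail. As long as the pairs start at admissible vectors, Lemma 3 gives
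$$u_0\ge u\ge(1-1.4\beta)^{10b}u_0\ge(1-14b^2/d)u_0\ge0.9u_0 .$$
By (7) and (8), the raises in each group lie in $[w/3,\,0.7w]$. Lemma 2, with $D=0.7w$, keeps the spreads at most $w$. They are thus below $3u$ and $3\beta u$, so by induction all the pairs start at admissible vectors.

Each pair raises at least a fraction $1/b$ of each group. Apart from the common shifts, each mean therefore increases by at least $10w/3$ in total. By Lemma 2, the final spreads are at most
$$1.4u_0<2u\qquad\text{and}\qquad1.4\beta u_0<2\beta u .$$
The iterate is back in $\mathcal U$, and the argument repeats indefinitely.

At every iteration, the $b$ head entries are $(1+o(1))ru$ and the tail entries are $O(u)$. Each complex gain consists of two real entries, so
$$\mathrm{SDR}\le\frac{2+o(1)}{b}\le\frac{17}{\sqrt p}.$$
This completes the proof of Theorem 1. ∎

## IV. Convergence Analysis With Missing Corners

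*Theorem 2:* There are absolute constants $c_0>0$ and $p_0$ with the following property. Let $p\ge p_0$, let $\exp(-p^{1/4})\le\eta\le1/10$, and put $L=\log(d/\eta)$. Suppose that $\mathcal W$ is $m$-rich, with
$$m\le c_0\sqrt{p/L}.$$
Then the first phase of the $\eta$-randomized algorithm converges almost surely from every generic start.

More precisely, the first time $\tau$ at which $Q\le P^2/4$ has finite expectation, and $\mathbb E\tau=O(p^2\log p)$ for a start drawn uniformly from the sphere. After time $\tau$, every iteration multiplies $Q/P^2$ by at most $1-1/(13d)$.

The analysis in [1] follows the ratio of the two largest magnitudes. With missing corners, this ratio can decrease and the peak can change location. We replace it by the barrier function
$$\Psi(g)=\sum_{k\ne\text{peak}}\psi(\rho_k),\qquad \rho_k=\frac{|g_k|}{P},\qquad \psi(\rho)=-\log(1-\rho^2).$$
To measure closeness to ties, we also use
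$$R(g)=\sum_{k<l}\sum_{\pm}\left(\frac{\|g\|}{|g_k\pm g_l|}\right)^{1/2}.$$
We have $R\ge1$, and $R$ is finite exactly at generic vectors. Since $\psi(\rho)\le-\log(1-\rho)$,
$$\psi(\rho_k)\le2\log R(g)\qquad(k\ne\text{peak}). \tag{11}$$
The proof is a drift argument of the standard kind introduced by Foster [11], applied to a combination of $\Psi$ and $R$.

### A. Decrease of the Barrier

*Lemma 4:* Assume the hypotheses of Lemma 1. Let $g$ have a single peak and $S>0$. Put $\sigma=S/(dP)$ and $\kappa=64(m^2+\sqrt{md})$. Then
$$\Psi(g^+)\le\Psi(g)-\frac{(d-1)\sigma^2}{25}+\kappa\sigma^2\big(1+2\log R(g^+)\big), \tag{12}$$
where the last term is omitted if $m=0$.

*Proof:* Let $\theta=\mu/P$. By (3), $\sigma/5\le\theta\le\sigma/2<1/2$.

Suppose first that no entry is flipped. Then $\rho_k$ becomes $|\rho_k-\theta|/(1-\theta)$, and its term in $\Psi$ changes by $\phi(\rho_k)$, where
$$\phi(\rho)=2\log(1-\theta)+\log(1+\rho)-\log(1+\rho-2\theta).$$
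This function is convex and decreasing on $[0,1]$, and the off-peak $\rho_k$ have mean at least $\sigma\ge2\theta$. Hence
$$\begin{aligned}\frac1{d-1}\sum_{k\ne\text{peak}}\phi(\rho_k)&\le(1-2\theta)\phi(0)+2\theta\phi(1)\\&=2(1-\theta)\log(1-\theta)-(1-2\theta)\log(1-2\theta)\\&\le-\theta^2 .\end{aligned} \tag{13}$$
The last inequality holds because $z\log z$ has second derivative at least $1$ on $(0,1]$. Inequality (13) itself uses only $0<\theta\le\sigma/2$, so it remains valid when there are flips.

To account for flips, put $\gamma=1-\sigma$ and
$$\nu=\sum_{k\in F}\min\{1,\,2\rho_k/\gamma\}.$$
Call a flip *high* if $\rho_k>\gamma/2$, and *low* otherwise. The number $q$ of high flips is at most $\nu$.

A low flip has $1-\rho_k-2\theta\ge\gamma/2$. Its additional contribution is
$$\psi\Big(\frac{\rho_k+\theta}{1-\theta}\Big)-\psi\Big(\frac{|\rho_k-\theta|}{1-\theta}\Big)=\log\Big(1+\frac{4\rho_k\theta}{(1+\rho_k)(1-\rho_k-2\theta)}\Big)\le\frac{4\rho_k\sigma}{\gamma}.$$
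These contributions sum to at most $2\sigma\nu$.

Let $J$ consist of the old peak and the high flips. The new peak magnitude is at least $P-\mu$, whereas all new magnitudes outside $J$ are below $P-\mu$. So the new peak lies in $J$, and using $P-\mu$ as the denominator can only overestimate the terms outside $J$. At most $q$ terms remain inside $J$, and we bound them by (11). Since $\psi\ge0$, this gives
$$\Psi(g^+)\le\Psi(g)-(d-1)\theta^2+2\sigma\nu+2q\log R(g^+).$$

It remains to show that $q$ and $2\sigma\nu$ are at most $\kappa\sigma^2$. By (3), $\sum_F\rho_k\le2m\sigma$, so $\nu\le4m\sigma/\gamma$.

If $\sigma\le1/2$, then $\nu\le8m\sigma$. Since $q$ and $m$ are integers,
$$q\le q^2\le64m^2\sigma^2,\qquad 2\sigma\nu\le16m^2\sigma^2 .$$

If $\sigma>1/2$, we also count the flips. At most $4m$ of them have $\rho_k>1/2$. At most $2d\gamma$ entries have $\rho_k\le1/2$, because $\sum_k(1-\rho_k)=d\gamma-1$. Thus
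$$\nu\le\min\{4m/\gamma,\ 4m+2d\gamma\}\le4m+\sqrt{8md}\le4\sqrt{md}.$$
Both $q$ and $2\sigma\nu$ are then at most $32\sqrt{md}\,\sigma^2$. ∎

### B. Reaching a Neighborhood of a Separator

Put $K=d/\eta$, so that $L=\log K$. Consider a generic iterate with $Q>P^2/4$. Then $S\ge\sqrt Q>P/2$, and (3) gives
$$\sigma>\frac1{2d},\qquad \|g\|\le2.5S,\qquad \mu\ge\frac{\|g\|}{12.5\,d}. \tag{14}$$
Since $d\mu\le f(g)/2$ and $f(g)\ge\|g\|$,
$$\|g^+\|^2=\|g\|^2-2\mu f(g)+d\mu^2\le(1-0.12/d)\|g\|^2 .$$

Condition on the past and on $\xi$, and consider one term of $R$. If $\xi_k\pm\xi_l=0$, its denominator is unchanged, so the term is multiplied by at most $1-0.03/d$.

Otherwise, $g_k^+\pm g_l^+$ is uniform on an interval of length $\ell\ge2\eta\|g\|/(12.5d)$. The mean of $|z|^{-1/2}$ over any interval of length $\ell$ is at most $\sqrt{8/\ell}$. The new term therefore has expectation at most $\sqrt{50K}$. Summing fewer than $d^2$ terms, we obtain
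$$\mathbb E R(g^+)\le(1-0.03/d)R(g)+K^3. \tag{15}$$
In particular, $g^+$ is almost surely generic.

The hypotheses give $m^2L\le c_0^2p$ and $\sqrt{md}\,L=O(p^{15/16})$. For small $c_0$ and large $p_0$, it follows that $17\kappa L\le d/100$. Substituting $\log R\le8L+K^{-8}R$ into (12) yields
$$\Psi(g^+)\le\Psi(g)-\frac{d\sigma^2}{40}+dK^{-8}R(g^+). \tag{16}$$

Define $V=\Psi+K^{-5}R$. Since $dK^{-3}\le0.03/d$, (14)–(16) give
$$\mathbb E V(g^+)\le V(g)-\frac{d\sigma^2}{40}+2K^{-2}\le V(g)-\frac1{200d}.$$
Sum this inequality up to time $\min\{\tau,i\}$, use $V\ge0$, and let $i\to\infty$. We obtain
$$\mathbb E\tau\le200\,d\,V(g^{(0)})<\infty .$$

For a uniformly random start, $\mathbb E R=O(d^{9/4})$. By (11) and Jensen's inequality, $\mathbb E V=O(d\log d)$. Hence $\mathbb E\tau=O(p^2\log p)$.

### B′. Convergence Within the Neighborhood

Suppose that $0<Q\le P^2/4$; if $Q=0$, the iterate is already a fixed perfect separator. Then $S\le\sqrt d\,P/2$. By (3), the flipped entries have total magnitude at most $mP/\sqrt d<P$. The peak is therefore not flipped, and its magnitude becomes $P-\mu$. The energy of the other entries becomes
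$$Q^+=Q-2\mu\Big(S-2\sum_{k\in F}|g_k|\Big)+(d-1)\mu^2\le Q-1.4\,\mu S .$$

Put $\omega=\mu S/Q$, so that $1.4\omega\le1$. Every off-peak magnitude is at most $P/2$, which gives $Q\le PS/2$ and $2\mu/P\le\omega$. Also, $\omega\ge S^2/(5dQ)\ge1/(5d)$. Therefore
$$\frac{Q^+}{(P-\mu)^2}\le\frac{1-1.4\omega}{1-\omega}\cdot\frac Q{P^2}\le\Big(1-\frac1{13d}\Big)\frac Q{P^2}. \tag{17}$$
The peak keeps its location and sign, and (17) applies at all later iterations. This completes the proof of Theorem 2. ∎

### C. The Number of Corners That May Be Missing

Take $\eta=1/p$. Let $N^*(p)$ be the largest $N$ such that the first phase converges almost surely, from every generic start, on every window with at most $N$ missing corners.

*Corollary 1:* There is an absolute constant $c>0$ such that, for all large $p$,
$$c\sqrt{p\log p}\ \le\ \log N^*(p)\ \le\ 43\sqrt p\log p .$$

*Proof:* The open cone of Theorem 1 contains generic vectors, which gives the upper bound. For the lower bound, apply (2) and Theorem 2 with $m=\lfloor c_0\sqrt{p/\log(2p^2)}\rfloor$, and use $\binom pm\ge(p/m)^m$. ∎

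The same bounds hold if "every generic start" is replaced by "almost every start."

After decreasing $c$, the guarantee also covers the later phases. As in [1], we assume that each phase uses the exact limits of the earlier ones, and that it starts generically in the remaining coordinates. Phase $k$ is then (1) for $p-k+1$ sources and the projected window. A projected corner is missing only if all of its $4^{k-1}$ extensions are missing. While at least $p/2$ sources remain, Theorem 2 applies. After that, no corner is missing, and (12) and (17) with $m=0$ give convergence in any dimension.

## V. Examples

### A. One Missing Pair of Corners

Delete only $\pm\mathbf 1$, where $\mathbf 1$ is the all-ones vector. For small $v\perp\mathbf 1$,
$$f\Big(\frac{\mathbf 1+v}{\|\mathbf 1+v\|}\Big)=\frac{d-2+2|\min_kv_k|}{\sqrt{d+\|v\|^2}} .$$
The numerator grows to first order in $\|v\|$, and the denominator only to second order. For large $p$, the vector $\mathbf 1/\sqrt d$ is thus a spurious strict local minimum. Nevertheless, Theorem 2 applies to this window.

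The same window shows that the conclusion "from every generic start" fails without randomization. Let $\lambda=1$ and let $p$ be large. At most one entry is flipped in an iteration, and it has the smallest magnitude.

Take $g_1=1$ and distinct $g_3,\dots,g_d\in[0.51,0.52]$. For $g_2\in[0.47,0.5]$, entry 2 is flipped, and $0.51-o(1)\le2\mu\le0.52+o(1)$. By continuity, we can choose $g_2$ so that $g_2+\mu=1-\mu$. This start is generic.

Let $S'$ and $Q'$ be the 1-norm and the energy of entries $3,\dots,d$. After one iteration,
$$g_1=g_2=P,\qquad \max_{k\ge3}|g_k|\le0.7P,\qquad Q'\le0.14\,dP^2. \tag{18}$$

These conditions persist. They imply that the smallest magnitude is at most $0.375P$ and that $\mu\le(S'+P)/(2d)\le0.188P$. This preserves the first two conditions. If $S'\ge20P$, the new energy is at most
$$Q'-\mu(1.5S'-2P)\le Q'-1.4\mu S'\le(1-\mu/P)^2Q',$$
where we used $Q'\le0.7PS'$. If $S'<20P$, the new energy is $O(P^2)$. In both cases the third condition is preserved. The two largest entries remain equal forever, so the phase does not converge.

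### B. Random Windows

Let the symbols be independent and uniform. A union bound over corners and coordinate sets shows that the window fails to be $m$-rich with probability at most
$$16^p\exp\Big(-\Omega\tbinom pm4^{-p}\Big).$$
This tends to zero if $\Omega\ge3p\,4^p/\binom pm$. For $\eta=1/p$, Theorem 2 therefore applies with high probability to windows of length $4^p\exp(-c\sqrt{p\log p})$, for a small absolute $c>0$. Such windows contain a vanishing fraction of the corners.

## VI. Conclusion

For noiseless 4-QAM mixtures with many sources, the corner assumption of [1] cannot be replaced by identifiability, by sufficient scattering, or by the presence of all but an exponentially small fraction of the corners. Deleting $\exp(O(\sqrt p\log p))$ corners can create a permanent trap with nonempty interior. For the algorithm whose steps are randomized by a relative amount $1/p$, this example is optimal up to a factor $O(\sqrt{\log p})$ in the exponent.

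Two questions remain open. The first is the exact power of the logarithm. The second is whether, below the threshold, the algorithm with exact steps converges from almost every start.

## References

[1] A. T. Erdogan, "Globally convergent deflationary instantaneous blind source separation algorithm for digital communication signals," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[2] D.-T. Pham, "Blind separation of instantaneous mixtures of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, pp. 363–375, 2000.

[3] A. T. Erdogan, "A simple geometric blind source separation method for bounded magnitude sources," *IEEE Trans. Signal Process.*, vol. 54, pp. 438–449, 2006.

[4] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, no. 3, 2007.

[5] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Comput. Math. Math. Phys.*, vol. 9, pp. 14–29, 1969.

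[6] A. T. Erdogan, "On the convergence of symmetrically orthogonalized bounded component analysis algorithms for uncorrelated source separation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[7] H. A. Inan, A. T. Erdogan, and S. Cruces, "Stationary point characterization for a class of BCA algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[8] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Trans. Signal Process.*, vol. 69, 2021, arXiv:2202.09638.

[9] Y. Bai, Q. Jiang, and J. Sun, "Subgradient descent learns orthogonal dictionaries," in *Proc. ICLR*, 2019, arXiv:1810.10702.

[10] C. Josz and L. Lai, "Sufficient conditions for instability of the subgradient method with constant step size," *SIAM J. Optim.*, 2024, arXiv:2211.14852.

[11] F. G. Foster, "On the stochastic matrices associated with certain queuing processes," *Ann. Math. Statist.*, vol. 24, pp. 355–360, 1953.
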